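# Near-Optimal Compressive Recovery from Wavelet Phase Harmonic Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase harmonic correlations are translation invariant descriptors computed by one rectified layer of wavelet filters. Mallat, Zhang and Rochette found numerically that a fixed set of them can approximate a signal as well as an adaptive choice of wavelet coefficients. We prove this up to logarithms, with other index sets and decoders, in two settings.

On $\mathbb R^d$, consider any compactly supported signal of Sobolev regularity $\delta>0$ whose best $s$-term Meyer wavelet error is $O(s^{-\chi})$, with $\chi\ge1/2$. A convex program recovers it up to translation, with error $P^{-\chi}(\log P)^{O(1)}$, from $P$ coefficients whose indices depend only on $P,\chi,\delta$. These involve very coarse directional wavelets, and the constants depend on the signal. For non-negative signals on a cube in dimension $d\le2$, with bounded amplitude and total variation, the rate is uniform and optimal up to logarithms.

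On a periodic grid of large side $N$, with $d\le2$, a bank of $O(\log N)$ wavelets suffices when the $2d$ lowest Fourier coefficients are generic. With high probability, $O(s\log^3N)$ correlations with random exponents of polynomial size give $4/3$ times the best $s$-term error in any orthonormal basis, plus a polynomially small term.

*Keywords:* phase harmonics, wavelets, compressive sensing, translation invariance.

## 1 Introduction

The power spectrum of a signal is invariant to translations, but it discards the phase relations which form edges and transients. Rectifying wavelet coefficients before correlating them retains some of these relations. Mallat, Zhang & Rochette (2020) showed that the resulting Gram matrix consists of correlations between *phase harmonics*, obtained by multiplying the phase of a wavelet coefficient by an integer. Such descriptors extend the texture statistics of Portilla & Simoncelli (2000). They are now used to model turbulence, cosmological fields and time series (Zhang & Mallat, 2021; Allys et al., 2020; Morel et al., 2022).

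Mallat et al. also made an observation which they left unproved. Piecewise regular signals and images could be rebuilt, up to translation, from $P$ correlations selected in advance. The error decayed as fast as if the $P$ largest wavelet coefficients had been kept. This resembles compressive sensing, but that theory does not apply directly. The measurements are non-linear, they are averaged over all positions, and the filters are not random.

Earlier results treat invariance and compression separately. Triple correlations determine a compactly supported image up to translation (Yellott & Iverson, 1992). On a set of dimension $D$, about $2D$ generic members of a suitable separating family of invariants still separate orbits (Dym & Gortler, 2022; Amir et al., 2023). These are uniqueness statements, which give no approximation rate. Near-optimal wavelet approximations can be computed from Fourier samples (Krahmer & Ward, 2014; Adcock et al., 2022; Siegel, 2025), but these samples are linear and are not invariant. We know of no earlier compressive approximation bound for phase harmonic correlations.

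This paper proves two such bounds. Both rest on the same mechanism: *the harmonics of a coarse wavelet coefficient are sensing vectors for the finer scales.* These vectors depend on the unknown signal, but they can be calibrated from additional correlations.

- **Compactly supported signals** (Theorem 3.2 and Corollary 3.3). The harmonics of a very coarse directional wavelet coefficient are nearly plane waves. At resolution $1/N$, a fixed list of $O(s\log^4N)$ coefficients gives an $s$-term error bound of compressive sensing type. This holds in any dimension and for every compactly supported signal, once $N$ exceeds a threshold which depends on the signal.
- **Periodic signals and a fixed bank** (Theorem 4.4). In dimensions one and two, the phases of a coarse wavelet coefficient generically form a Sidon set. Its harmonics then act as random modulations. For generic low frequencies and large $N$, $O(s\log^3N)$ correlations nearly achieve the best $s$-term error in any orthonormal basis, with high probability. The constant depends on the low frequencies.

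Our harmonic exponents are much larger than those in the experiments of Mallat et al., and we do not analyze their gradient descent.

Section 2 defines the correlations and states the known results that we use. Sections 3 and 4 prove the two recovery theorems. Section 5 shows that the bounded variation rate is optimal up to logarithms, and that stability must depend on the signal in one dimension.

**Notations:** Signals are real. We write $T_tx(u)=x(u-t)$ and $\operatorname{dist}(x,y)=\inf_t\|x-T_ty\|$, where $\|\cdot\|$ is the $\mathbf L^2$ norm. The Fourier transform is $\widehat x(\omega)=\int x(u)e^{-i\omega\cdot u}du$, and $\varphi(z)$ is the phase of $z\in\mathbb C$. In a given orthonormal basis, $\sigma_s(x)$ and $\sigma_s(x)_1$ are the $\ell^2$ and $\ell^1$ norms of the coefficients of $x$ after removing the $s$ largest. Constants $c,C>0$ may change from line to line. They depend on $d$, on the fixed filter profiles, and on their subscripts. Throughout, $N=2^J$.

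## 2 Wavelet Harmonic Correlations

Section 2.1 recalls the descriptors of Mallat et al. (2020). Section 2.2 collects three published estimates.

### 2.1 Wavelets and Phase Harmonics

**Bump wavelets.** Fix $b\in\mathbf C^\infty(\mathbb R)$, positive on $(0,1)$ and zero elsewhere. A wavelet is indexed by $\lambda=(r,\theta,L)$, where $r>0$ is a frequency radius, $\theta$ is a unit vector and $L\ge2$ is an integer:
$$\widehat\psi_\lambda(\omega)=b(|\omega|/r)\,\max\big(\theta\cdot\omega/|\omega|,\,0\big)^{L-1}. \tag{2.1}$$
Up to normalization, this includes the analytic bump wavelets of Mallat et al. for $d=1$, and their steerable wavelets with $L$ orientations for $d=2$. We write $x_\lambda=x\star\psi_\lambda$.

Since $\widehat\psi_\lambda$ is $\mathbf C^{L-2}$ with compact support, $(1+|u|)^2\psi_\lambda(u)$ is integrable when $L\ge d+5$. We fix such a value $L_0$.

**Correlations.** The phase harmonics of $z\in\mathbb C$ are $[z]^k=|z|e^{ik\varphi(z)}$, for $k\in\mathbb Z$. Mallat et al. showed that
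$$|[z]^k-[z']^k|\le\max(1,|k|)\,|z-z'|. \tag{2.2}$$
Indeed, the square of the left side is $(|z|-|z'|)^2+4|zz'|\sin^2(k\vartheta/2)$, where $\vartheta=\varphi(z)-\varphi(z')$. The means and correlations are
$$\mathcal Mx(\lambda)=\int|x_\lambda(u)|\,du,\qquad \mathcal Cx(\lambda,k,\lambda',k')=\int[x_\lambda(u)]^k\,\overline{[x_{\lambda'}(u)]^{k'}}\,du .$$
They are invariant to translations of $x$.

Our decoders only use exponents which are even or equal to $1$. For these, the Fourier coefficients of $\max(\cos\alpha,0)$ are non-zero. Each correlation that we use is therefore a known multiple of a Fourier coefficient, along the phases, of the Gram matrix of the rectified channels $\max(\operatorname{Re}(e^{-i\alpha}x_\lambda),0)$.

### 2.2 Sampling and Sublevel Estimates

A matrix $A$ has isometry constant $\delta_s\le\eta$ if $\big|\|A\beta\|^2-\|\beta\|^2\big|\le\eta\|\beta\|^2$ for all $s$-sparse vectors $\beta$.

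**(R1)** (Brugiapaglia et al., 2021, Theorem 2.3.) Let $\{g_\gamma\}_{\gamma\in\Gamma}$ be orthonormal for a probability measure and bounded by $K$. Let $\omega_1,\dots,\omega_m$ be independent samples of this measure, with $m\ge CK^2s\log^2(2sK^2)\log(e|\Gamma|)$. Then the matrix $m^{-1/2}g_\gamma(\omega_i)$ has $\delta_{2s}\le1/4$ with probability at least $1-2e^{-cm/(K^2s)}$.

**(R2)** (Candès, 2008.) Suppose that $\delta_{2s}\le1/3$ and $\|A\beta-y\|\le\eta$. If $\tilde\beta$ has minimal $\ell^1$ norm subject to $\|A\tilde\beta-y\|\le\eta$, then $\|\tilde\beta-\beta\|\le Cs^{-1/2}\sigma_s(\beta)_1+C\eta$.

**(R3)** (Brudnyi & Ganzburg, 1973; Carbery & Wright, 2001.) Let $R$ be a real polynomial of degree at most $p$ having a coefficient of modulus at least $\tau$. Inside a fixed ball, the set $\{|R|\le\eta\}$ has volume at most $C(\eta/\tau)^{1/p}$, where $C$ depends on $p$ and on the ball.

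## 3 Recovery of Compactly Supported Signals

Section 3.1 computes a Fourier coefficient of the signal from two correlations and one mean. Section 3.2 deduces the recovery theorem, and Section 3.3 converts it into approximation rates.

### 3.1 Harmonics as Plane Waves

Let $x\in\mathbf L^2(\mathbb R^d)$ be non-zero with compact support. At a very large scale, $x_{\lambda'}$ is nearly a plane wave over this support, and so are its harmonics. The amplitude, phase and frequency of this wave depend on $x$. All waves must also be referred to one origin, although the measurements are translation invariant.

**A common origin.** Fix a wavelet $\lambda_0=(1,\theta_0,L_0)$ and let $\mu=\mathcal Mx(\lambda_0)$. Since $\widehat x$ is analytic, $\mu>0$. We say that $x$ is *centered* if
$$\int u\,|x_{\lambda_0}(u)|\,du=0. \tag{3.1}$$
Exactly one translate of $x$ is centered. This remains true when $\int x=0$, because the envelope $|x_{\lambda_0}|$ is non-negative.

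**Vanishing moments.** Let $q$ be the first non-zero homogeneous term in the Taylor series of $\widehat x$ at $0$, and let $n$ be its degree. Define
$$\rho_n=\frac{\int r^{n+d-1}b(r)\,dr}{\int r^{d-1}b(r)\,dr},\qquad \xi_n=\frac{\rho_{n+1}}{\rho_n}.$$
The Cauchy–Schwarz inequality shows that $\xi_n$ is non-decreasing, so $0<\xi_0\le\xi_n<1$.

**Correlation selection.** Let $\epsilon\le1/2$ be a power of $2$. To a frequency $\omega\ne0$ of direction $\theta=\omega/|\omega|$ we associate
$$\lambda'=(\epsilon,\theta',\epsilon^{-2}),\qquad \lambda=(r,\theta'',L_0),\qquad k=2\lceil|\omega|/(2\epsilon)\rceil .$$
Here $|\theta'-\theta|\le\epsilon$, the angle between $\theta''$ and $\theta$ is at most $\pi/4$, and $r$ is the power of $2$ with $1/4\le|\omega|/r<1/2$. For $d=2$, both orientations can be taken on the usual angular grids of step $\pi/L$. For every $n$ we have $\widehat\psi_\lambda(\xi_n\omega)\ge c$. We retain two correlations:
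$$a=\mathcal Cx(\lambda_0,0,\lambda',1),\qquad a'=\mathcal Cx(\lambda,1,\lambda',k).$$
Finally, let $\kappa_0=(2\pi)^{-d}\int\widehat\psi_{\lambda'}$, which does not depend on $\theta'$, and let $\kappa=\kappa_0\epsilon^n$.

**Lemma 3.1.** *If $x$ is centered then*
$$\big|a-\kappa\mu\rho_n\overline{q(\theta)}\big|\le C_x\,\kappa\,\epsilon, \tag{3.2}$$
$$\big|\mu a'-[a]^k\,\widehat\psi_\lambda(\xi_n\omega)\,\widehat x(\xi_n\omega)\big|\le C_x\,\kappa\,\epsilon\,\big(|\omega|+|\omega|^{-2}\big). \tag{3.3}$$
*The constant $C_x$ depends only on $n$ and on upper bounds for $\|x\|_1$ and for $|u|$ on the support of $x$.*

*Proof:* Let $L=\epsilon^{-2}$, and let $W$ be a random vector with density proportional to $\widehat\psi_{(1,\theta',L)}$. Its length and direction are independent, with $|W|\le1$ and $\mathbb E|W|^n=\rho_n$.

We have $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,\pi/2]$, and $\cos^{L-1}\alpha\ge c$ for $\alpha\le\epsilon$. Integrating over the sphere gives
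$$\mathbb E\,\big|W/|W|-\theta\big|\le C\epsilon,\qquad \kappa_0\ge c\,\epsilon^{2d-1}. \tag{3.4}$$
Fourier inversion gives $x_{\lambda'}(u)=\kappa F(\epsilon u)$, where
$$F(v)=\mathbb E\big(\epsilon^{-n}\,\widehat x(\epsilon W)\,e^{iW\cdot v}\big).$$
By Taylor's formula, $\epsilon^{-n}\widehat x(\epsilon W)=q(W)+O(\epsilon)$. Hence $F$ and its first two derivatives are bounded by $C_x$ on $\mathbb R^d$. With (3.4), we also get
$$F(0)=\rho_nq(\theta)+O(\epsilon),\qquad \nabla F(0)=i\rho_{n+1}q(\theta)\,\theta+O(\epsilon). \tag{3.5}$$

The function $F(v)-F(0)e^{i\xi_n\theta\cdot v}$ thus vanishes at $0$, has a gradient $O(\epsilon)$ there, and has bounded second derivatives. At $v=\epsilon u$ its modulus is at most $C_x\epsilon^2(1+|u|)^2$. We now apply (2.2). Since $0\le k\epsilon-|\omega|\le2\epsilon$, we obtain for all $u\in\mathbb R^d$
$$\big|[x_{\lambda'}(u)]^k-\kappa[F(0)]^ke^{i\xi_n\omega\cdot u}\big|\le C_x\,\kappa\,\epsilon\,(1+|\omega|)(1+|u|)^2 .$$
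Moreover $\int|x_\lambda(u)|(1+|u|)^2du\le C_x(1+|\omega|^{-1})^2$. Integrating against $x_\lambda$ yields
$$a'=\kappa\,\big[\overline{F(0)}\big]^k\,\widehat\psi_\lambda(\xi_n\omega)\,\widehat x(\xi_n\omega)+O\big(\kappa\epsilon(|\omega|+|\omega|^{-2})\big). \tag{3.6}$$

To compute $a$, expand $F(\epsilon u)$ to first order and integrate against $|x_{\lambda_0}|$. The linear term disappears by (3.1), so
$$a=\kappa\mu\overline{F(0)}+O(\kappa\epsilon^2). \tag{3.7}$$
With (3.5) this proves (3.2). By (2.2) it also gives $[a]^k=\kappa\mu[\overline{F(0)}]^k+O(\kappa k\epsilon^2)$. Since $k\epsilon^2\le\epsilon(1+|\omega|)$, comparison with (3.6) proves (3.3). $\Box$

The cancellation in (3.7) is the key point. An error of relative size $\epsilon^2$ is still small after multiplication by $k\approx|\omega|/\epsilon$. The ratio $\mu a'/[a]^k$ therefore removes the unknown amplitude and phase of the wave, with the same origin for all directions.

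### 3.2 Compressive Recovery

Let $\{w_\gamma\}$ be the separable Meyer basis of $\mathbf L^2(\mathbb R^d)$, with wavelets at scales $2^{-j}$ for $j\ge0$ (Meyer, 1992). The scaling functions are counted in the level $j=0$. These are Schwartz functions. At level $j$ their spectrum lies in $|\omega|_\infty\le(8\pi/3)2^j$, and for wavelets in $|\omega|_\infty\ge(2\pi/3)2^j$. They satisfy $|\widehat w_\gamma(\omega)|^2\le C(1+|\omega|)^{-d}$.

Fix a smooth, real and even cutoff $\widehat\phi$, equal to $1$ for $|\omega|\le1$ and to $0$ for $|\omega|\ge2$. The approximation $x^J$ of $x$ at resolution $1/N$ has Fourier transform $\widehat\phi(\omega/N)\,\widehat x(\omega)$.

**Theorem 3.2.** *Let $d\ge1$ and $B\ge1$. For each $J\ge1$ and $1\le s\le N^d$ there is a list of $P\le CsJ^4$ coefficients, made of one mean and $P-1$ correlations, and a decoder, with the following property. For every compactly supported $x\in\mathbf L^2(\mathbb R^d)$ there exists $J_0(x,B)$ such that, for all $J\ge J_0$ and all $s$, the decoded signal $\tilde x$ satisfies*
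$$\operatorname{dist}(x,\tilde x)\le\|x-x^J\|+\frac C{\sqrt s}\,\sup_t\sigma_s(T_tx^J)_1+CN^{-B}\|x\|_1 . \tag{3.8}$$
*The decoder solves one $\ell^1$ minimization with $O(N^{2d})$ unknowns. Moreover:*

1. *One threshold $J_0$ is valid for all non-negative signals supported in a given ball.*
2. *If $\widehat x$ vanishes to order $n$ at $0$, then (3.8) remains valid when each coefficient has an error of at most $2^{-(n+2d+2)J^2}$, with a possibly larger $J_0(x,B)$.*

*Proof:* If $\mu=0$ then $x=0$, and the decoder returns $0$. Otherwise we may suppose that $x$ is centered.

*Choice of the lists.* For each $J$, draw independent frequencies $\omega_1,\omega_2,\dots$ with density
$$c_J(1+|\omega|)^{-d}\quad\text{on}\quad|\omega|\le5\sqrt d\,N/\xi_0 .$$
The normalization $c_J$ is of order $1/J$. Let $\theta_i=\omega_i/|\omega_i|$, $\epsilon=2^{-J^2}$ and $m=C_0sJ^4$, for a large integer constant $C_0$. The list consists of $\mu$ and of the correlations $a_i,a_i'$ associated to $\omega_i$, for $i\le m$. We write $\lambda_i,k_i$ for the corresponding indices.

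The dilated frequency $\xi_n\omega_i$ has density $\nu_n(\omega)=c_J(\xi_n+|\omega|)^{-d}$ on a ball which contains the spectra of all $w_\gamma$ of levels $j<J$. For these levels, the functions $\widehat w_\gamma/\sqrt{(2\pi)^d\nu_n}$ are orthonormal for $\nu_n$ and bounded by $K=C\sqrt J$.

Let $\Gamma$ index those whose position is within distance $N$ of the origin, so that $|\Gamma|\le CN^{2d}$. Define
$$A_{i\gamma}=\frac{\widehat w_\gamma(\xi_n\omega_i)}{\sqrt{m(2\pi)^d\,\nu_n(\xi_n\omega_i)}},\qquad i\le m,\ \gamma\in\Gamma .$$

Let $D_n$ be the dimension of the space of homogeneous polynomials of degree $n$. We claim that almost surely, for each $n$ and all large $J$, the following properties hold for every $s\le N^d$.

- (a) $|\omega_i|\ge N^{-d-1}$ for all $i\le m$.
- (b) For any $D_n$ distinct indices $i\le m$, the matrix of monomials $(\theta_i^\alpha)_{|\alpha|=n}$ has a determinant of modulus at least $N^{-C_n}$.
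- (c) The matrix $A$ has $\delta_{2s}\le1/4$.

Property (a) fails with probability $O(J^4/N)$. By (R1), (c) fails with probability at most $2N^de^{-cJ^3}$.

Property (b) is trivial for $n=0$. For $n\ge1$, write $\theta_i=v_i/|v_i|$ with $v_i$ uniform in the unit ball. The determinant is at least as large in modulus as $\det(v_i^\alpha)$, which is a fixed non-zero polynomial. By (R3) and a union bound over the subsets of indices, (b) fails with probability $O(1/N)$ if $C_n$ is large.

The Borel–Cantelli lemma proves the claim. We fix one such realization, which does not depend on $x$.

*Fourier samples.* By (b) and Cramer's rule, for large $J$, among any $D_n$ directions one satisfies $|q(\theta_i)|\ge N^{-C_x}$. Let $a_*=\max_i|a_i|$. Since $\epsilon$ decays faster than any power of $N$, (3.2) gives
$$\kappa N^{-C_x}\le a_*\le C_x\kappa .$$
For large $J$, the order $n$ is thus the integer closest to $\log(a_*/(\kappa_0\mu^2))/\log\epsilon$. The decoder computes it, and hence knows $\xi_n$.

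The decoder discards the indices with $|a_i|<\epsilon^{1/4}a_*$. By (3.2) they satisfy $|q(\theta_i)|\le C_x\epsilon^{1/4}$, so there are fewer than $D_n$ of them. For the other indices, (3.3) and (a) give
$$\left|\frac{\mu\,a_i'}{[a_i]^{k_i}\,\widehat\psi_{\lambda_i}(\xi_n\omega_i)}-\widehat x(\xi_n\omega_i)\right|\le\epsilon^{3/4}N^{C_x}. \tag{3.9}$$
Removing one row of $A$ changes $\delta_{2s}$ by at most $2sK^2/m\le CJ^{-3}$. The matrix $A'$ of the retained rows therefore has $\delta_{2s}\le1/3$ for large $J$.

*Minimization.* Let $\beta_\gamma=\langle x^J,w_\gamma\rangle$. These coefficients vanish at levels $j\ge J$. At a level $j<J$, the function $w_\gamma$ filtered by $\widehat\phi(\omega/N)$ is bounded by $C_p2^{jd/2}(1+2^j|u-u_\gamma|)^{-p}$ for every $p$, where $u_\gamma$ is its position. Since $x$ has compact support, $\sum_{\gamma\notin\Gamma}|\beta_\gamma|$ decays faster than any power of $N$.

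Let $y_i$ be the ratio in (3.9), multiplied by $\widehat\phi(\xi_n\omega_i/N)$ and divided by $\sqrt{m(2\pi)^d\nu_n(\xi_n\omega_i)}$. Since $\nu_n\ge cN^{-d}/J$ on its support, for large $J$
$$\|A'\beta_\Gamma-y\|\le\epsilon^{3/4}N^{C_x}+K\sum_{\gamma\notin\Gamma}|\beta_\gamma|\le\mu N^{-B}.$$
The decoder minimizes $\|\tilde\beta\|_1$ over real vectors subject to $\|A'\tilde\beta-y\|\le\mu N^{-B}$, and returns $\tilde x=\sum_\Gamma\tilde\beta_\gamma w_\gamma$. As $\mu\le C\|x\|_1$, (R2) proves (3.8).

*Uniformity.* The decoder commutes with multiplication of $x$ by a positive number. For $x\ge0$ supported in a given ball, we may thus suppose that $\int x=1$. Then $n=0$, $q=1$, and $|\widehat x|\ge1/2$ on a fixed neighborhood of $0$. Hence $\mu\ge\sup|\widehat x\,\widehat\psi_{\lambda_0}|$ is bounded below, and the centering translation is bounded. All the constants above are then uniform, which proves the first assertion.

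*Errors.* By (3.4), the errors in the second assertion are at most $\kappa\epsilon^2$ for large $J$. They are absorbed in the remainders of (3.6) and (3.7), and the error on $\mu$ is absorbed in (3.9). $\Box$

The choice $\epsilon=2^{-J^2}$ allows one list to serve signals with any number of vanishing moments. If $n$ is bounded in advance, the same proof works with $\epsilon$ equal to a large negative power of $N$. All scales and exponents are then polynomial in $N$.

### 3.3 Approximation Rates

Let $\mathcal K$ be the set of functions supported in $[0,1]^d$, with values in $[0,1]$ and total variation $TV(x)\le1$. The next corollary compares Theorem 3.2 with adaptive wavelet approximation. We write $\tilde x_P$ for the signal decoded from at most $P$ coefficients.

**Corollary 3.3.** *Let $x\in\mathbf L^2(\mathbb R^d)$ have compact support.*

1. *Suppose that $x$ belongs to the Sobolev space $\mathbf H^\delta$ with $\delta>0$, and that $\sigma_s(x)=O(s^{-\chi})$ in the Meyer basis, with $\chi>1/2$. With lists depending only on $P,\chi,\delta$,*
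$$\operatorname{dist}(x,\tilde x_P)=O\big((P/\log^4P)^{-\chi}\big).$$
*For $\chi=1/2$ this holds with one more factor $\log P$.*
2. *Suppose that $d\le2$ and that $x$ is bounded and has bounded variation. With lists depending only on $P$,*
$$\operatorname{dist}(x,\tilde x_P)=O\big(P^{-1/d}\log^4P\big).$$
*This bound is uniform over $\mathcal K$.*

*Proof:* The decay $\sigma_s(x)=O(s^{-\chi})$ means that the coefficients of $x$ belong to weak $\ell^\tau$, with $1/\tau=\chi+1/2$ (DeVore, 1998).

In the Meyer basis, the matrix of $x\mapsto T_tx^J$ only connects equal or adjacent levels. Its entries decay rapidly with $2^j|u_\gamma+t-u_{\gamma'}|$, uniformly in $t$ and $J$. It is thus uniformly bounded on $\ell^p$ for each $p>0$, and on weak $\ell^\tau$ by interpolation.

For $\chi>1/2$, the middle term of (3.8) is therefore $O(s^{-\chi})$. For $\chi=1/2$ it is $O(Js^{-1/2})$, because all but $O(N^{2d})$ coefficients have a negligible sum. Also $\|x-x^J\|=O(N^{-\delta})$. The first statement follows with $J=\lceil\max(1,\chi/\delta)\log_2s\rceil$ and $B\ge\chi$.

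For the second statement, take $B=1$ and $N$ of order $s^2$. We have
$$\|x-x^J\|^2\le\|x-x^J\|_\infty\,\|x-x^J\|_1\le C\|x\|_\infty\,TV(x)/N .$$
Each Meyer wavelet is a partial derivative of a Schwartz function. Integrating by parts, the wavelet coefficients of $T_tx^J$ at level $j$ have an $\ell^1$ norm of at most $C2^{j(d/2-1)}TV(x)$. The scaling coefficients contribute at most $C\|x\|_1$.

For $d=2$, the middle term of (3.8) is thus $O(Js^{-1/2})$.

For $d=1$, keep at each level $j<j_0$ the coefficients located within distance $2^{(j_0-j)/2}$ of the support of $T_tx$. There are $O(2^{j_0})$ of them. The others have an $\ell^1$ norm $O(2^{-j_0/2})$, by rapid decay for $j<j_0$ and by the level bound for $j\ge j_0$. With $2^{j_0}$ of order $s$, the middle term is $O(1/s)$.

All these constants are uniform over $\mathcal K$, and so is $J_0$. $\Box$

## 4 Recovery with a Fixed Filter Bank

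Theorem 3.2 uses wavelets which are much wider than the signal and increasingly directional. The experiments of Mallat et al. are instead made on a periodic grid, where no scale exceeds the domain. This section treats that setting, with a fixed number of orientations.

Section 4.1 recovers the coarsest wavelet coefficients. Section 4.2 shows that their harmonics have the second and fourth moments of a random modulation. Section 4.3 uses them to measure the rest of the signal.

### 4.1 Coarse Wavelet Coefficients

Let $d\in\{1,2\}$ and $N\ge8$. Signals are now defined on $(\mathbb Z/N\mathbb Z)^d$, and translations are grid translations. Integrals are replaced by averages, so $\langle x,y\rangle=N^{-d}\sum_ux(u)\overline{y(u)}$. For integer frequencies $\omega\in(-N/2,N/2]^d$ we write
$$e_\omega(u)=e^{2\pi i\omega\cdot u/N},\qquad \widehat x(\omega)=\langle x,e_\omega\rangle,\qquad x_\lambda=\sum_\omega\widehat\psi_\lambda(\omega)\,\widehat x(\omega)\,e_\omega .$$

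**Filter bank.** The bank $\Lambda$ contains the wavelets (2.1) of radii $1.7\cdot2^{j/2}$, for $-1\le j\le2J-2$. This corresponds to the center frequency $0.85\pi$ of Mallat et al., with two scales per octave. If $d=1$ then $\theta=1$. If $d=2$, the angles are $\pi\ell/L$ for $-L/2<\ell\le L/2$, where $L$ is a fixed multiple of $4$. We add a low-pass filter with $|\widehat\psi|\le\widehat\psi(0)=1$. Thus $|\Lambda|\le CJ$.

Each $\omega\ne0$ satisfies $1/2\le|\omega|/r\le0.85$ for some radius $r$. One of $\pm\omega$, taken modulo $N$, is within $\pi/4$ of an orientation. Since $b$ is smooth and vanishes at $0$, it follows that
$$c\le D(\omega):=\frac12\sum_{\lambda\in\Lambda}\big(|\widehat\psi_\lambda(\omega)|^2+|\widehat\psi_\lambda(-\omega)|^2\big)\le C, \tag{4.1}$$
with constants independent of $N$.

**Reference coefficients.** Let $z(x)\in\mathbb C^{2d}$ collect the values of $\widehat x$ at the frequencies $1,2$ if $d=1$, and at $(1,0),(0,1),(1,1),(1,-1)$ if $d=2$. We single out $d$ wavelet coefficients $f_p=x_{\lambda_p}$, for $1\le p\le d$.

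- If $d=1$, $\lambda_1$ has radius $1.7\sqrt2$. Its spectrum is $\{1,2\}$.
- If $d=2$, $\lambda_1$ and $\lambda_2$ have radius $1.7$ and angles $\pm\pi/4$. Their spectra are $\{(1,0),(0,\pm1),(1,\pm1)\}$.

The Fourier coefficients of $f_p$ are determined by $z(x)$, through weights which do not depend on $N$.

**Lemma 4.1.** *Suppose that the first $d$ coordinates of $z=z(x)$ are non-zero. Then $2d$ fixed correlations determine $z(T_tx)$ for some $t$. Sufficiently small errors $\tau$ on these correlations produce an error of at most $C_z\tau$, uniformly in $N$.*

*Proof:* The wavelet of radius $1.7/\sqrt2$ oriented along the axis $l$ retains a single frequency. Its correlation $\mathcal Cx(\lambda,N,\lambda,0)$ is a known multiple of $|z_l|^2e^{iN\varphi(z_l)}$. This gives $|z_l|$, and gives $\varphi(z_l)$ modulo $2\pi/N$. The $N^d$ possible choices of phases correspond to the $N^d$ translations. We make one choice and translate $x$ accordingly.

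If $d=1$, the correlation of $f_1$ with the second harmonic of this wavelet coefficient is a known multiple of $z_2\overline{[z_1]^2}$. This gives $z_2$.

If $d=2$, let $g$ be the wavelet coefficient of radius $1.7/\sqrt2$ and angle $-\pi/4$. Its spectrum is $\{(1,0),(0,-1)\}$, so it is now known. Let $r_1,r_2>0$ be the moduli of its two Fourier coefficients. Then
$$|g(u)|=G(v):=(r_1^2+r_2^2+2r_1r_2\cos v)^{1/2},\qquad v=2\pi\,(1,1)\cdot u/N+\varphi(z_1z_2).$$
The spectrum of $|g|$ consists of multiples of $(1,1)$, so
$$\langle f_1,|g|\rangle=\widehat f_1(1,1)\,\overline{\langle|g|,e_{(1,1)}\rangle}.$$
Pairing $v$ with $v+\pi$ gives
$$|\langle|g|,e_{(1,1)}\rangle|\ge\operatorname{mean}\big(G(v)\cos v\big)=\operatorname{mean}\frac{2r_1r_2\cos^2v}{G(v)+G(v+\pi)}\ge\frac{r_1r_2}{2(r_1+r_2)} .$$
A division yields $z_3$. Reversing the signs of both angles yields $z_4$. Each step is locally Lipschitz, with constants depending only on $z$. $\Box$

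### 4.2 Harmonics as Random Modulations

A set is a Sidon set if its pairwise sums are distinct. The next lemma proves a quantitative form of this property for the $N^d$ phases $\varphi(f_p(u))$, although they depend on only $d+1$ complex parameters.

**Lemma 4.2.** *For almost every $z\in\mathbb C^{2d}$ and all sufficiently large $J$, we have $\sum_p|f_p|^2\ge c_z>0$, and*
$$\Big|\operatorname{Im}\Big(f_p(u_1)f_p(u_2)\overline{f_p(u_3)f_p(u_4)}\Big)\Big|\ge N^{-38} \tag{4.2}$$
*for each $p$, whenever the multisets $\{u_1,u_2\}$ and $\{u_3,u_4\}$ differ.*

*Proof:* The $f_p$ are samples of trigonometric polynomials which do not depend on $N$. Suppose that these have a common zero $v$ on the continuous torus. The last $d$ coordinates of $z$ are then a smooth function of $v$ and of the first $d$ coordinates. Such $z$ lie in a smooth image of a manifold of dimension $3d$, which is a null set of $\mathbb R^{4d}$. This proves the first bound.

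To prove (4.2), factor out the highest frequency $\omega_0$ of $f=f_p$:
$$f(u)=e_{\omega_0}(u)\,\big(\alpha_0+\zeta(u)\cdot\alpha\big).$$
The coordinates of $(\alpha_0,\alpha)\in\mathbb C\times\mathbb C^d$ are fixed non-zero multiples of distinct coordinates of $z$, or of their conjugates. The coordinates of $\zeta(u)$ are $e^{\pm2\pi iu^{(l)}/N}$, where $u^{(l)}$ are the coordinates of $u$. In particular $|\zeta(u)-\zeta(u')|\ge4/N$ when $u\ne u'$.

Write $\zeta_i=\zeta(u_i)$ and
$$Q=(\alpha_0+\zeta_1\cdot\alpha)(\alpha_0+\zeta_2\cdot\alpha),\qquad Q'=(\alpha_0+\zeta_3\cdot\alpha)(\alpha_0+\zeta_4\cdot\alpha).$$
The imaginary part $R$ in (4.2) is a real polynomial of degree $4$. It satisfies $2iR=\nu Q\overline{Q'}-\bar\nu\,\overline QQ'$, for a constant $\nu$ of modulus $1$. Let $\tau\le C$ be the largest modulus of a coefficient of $2iR$, as a polynomial in the variables and their conjugates. We show that $\tau\ge cN^{-2}$.

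The factor of $\bar\alpha_0^2$ in $2iR$ is $\nu Q-\bar\nu Q'$. Its coefficient of $\alpha_0^2$ gives $|\nu-\bar\nu|\le\tau$. The coefficients of $Q-Q'$ are therefore at most $3\tau$ in modulus. The terms which are linear in $\alpha_0$ give
$$|\zeta_1+\zeta_2-\zeta_3-\zeta_4|\le C\tau .$$
The discriminants of $Q$ and $Q'$ in $\alpha_0$ differ by
$$\big((\zeta_1-\zeta_2-\zeta_3+\zeta_4)\cdot\alpha\big)\,\big((\zeta_1-\zeta_2+\zeta_3-\zeta_4)\cdot\alpha\big),$$
whose coefficients are thus $O(\tau)$. By compactness, the norm of a product of two linear forms is at least $c$ times the product of their norms. One of the two factors hence has norm $O(\sqrt\tau)$. Exchanging $u_3$ and $u_4$ if necessary, we get
$$4/N\le|\zeta_1-\zeta_3|+|\zeta_2-\zeta_4|\le C\sqrt\tau ,$$
so $\tau\ge cN^{-2}$.

By (R3), within a fixed ball, (4.2) fails for a given quadruple on a set of volume $O(N^{-9})$. There are at most $N^8$ quadruples, and $\sum_J2^{-J}<\infty$. The Borel–Cantelli lemma concludes the proof. $\Box$

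Trigonometric sums with frequencies in a Sidon set have small fourth moments (Rudin, 1960). Here the phases play the role of frequencies, and the harmonic exponent plays the role of time. For a function $f$ without zeros, define
$$S_k^f(v)=N^{d/2}\,\langle v,e^{ik\varphi(f)}\rangle .$$

**Lemma 4.3.** *Suppose that the phases $\varphi_i=\varphi(f(u_i))$ satisfy $|\sin(\varphi_1+\varphi_2-\varphi_3-\varphi_4)|\ge N^{-39}$ whenever the multisets $\{u_1,u_2\}$ and $\{u_3,u_4\}$ differ. If $k$ is uniform in $\{2,4,\dots,2N^{43}\}$ then, for all complex signals $v$ and $w$,*
$$\big|\mathbb E\,S_k^f(v)\overline{S_k^f(w)}-\langle v,w\rangle\big|\le N^{-d}\|v\|\|w\|,\qquad \mathbb E|S_k^f(v)|^4\le3\|v\|^4 .$$

*Proof:* Summing a geometric series gives $|\mathbb Ee^{ik\vartheta}|\le(N^{43}|\sin\vartheta|)^{-1}$. This is at most $N^{-2d}$ for the angles in the hypothesis. Taking $u_2=u_4$ shows that these angles include the differences of phases at two distinct points.

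Expand both expectations, and use $\sum_u|v(u)|\le N^d\|v\|$. In the first one, the diagonal gives $\langle v,w\rangle$ and the other terms give at most $N^{-d}\|v\|\|w\|$. In the second one, equal multisets give at most $2\|v\|^4$ and the other terms give at most $\|v\|^4$. $\Box$

### 4.3 Compressive Recovery in Any Basis

**Correlation selection.** Draw $k_1,\dots,k_m$ independently and uniformly in $\{2,4,\dots,2N^{43}\}$. We retain the $2d$ correlations of Lemma 4.1, together with
$$\mathcal Cx(\lambda,1,\lambda_p,k_i),\qquad\lambda\in\Lambda,\quad p\le d,\quad i\le m. \tag{4.3}$$
Their number is $P\le CmJ$. This selection depends neither on the signal nor on the basis in which it is sparse.

**Theorem 4.4.** *Let $d\in\{1,2\}$. For almost every $z\in\mathbb C^{2d}$ there is a constant $C_z$, and for each integer $B\ge1$ a threshold $J_0(z,B)$, with the following property.*

*Let $J\ge J_0$, let $x$ be any signal with $\|x\|\le1$ and $z(x)=z$, and let $\mathcal B$ be any real orthonormal basis. Suppose that $1\le s\le N^d$ and $m\ge C_zBsJ^2$. Given $\mathcal B$, $s$, $B$ and the selected correlations, an algorithm computes $\tilde x$ such that*
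$$\operatorname{dist}(x,\tilde x)\le\tfrac43\,\sigma_s(x)+N^{-B} \tag{4.4}$$
*with probability at least $1-1/N$, where $\sigma_s$ refers to $\mathcal B$. Its number of arithmetic operations is polynomial in $N$ and $m$. The correlations may be rounded to a precision $N^{-B-50}$.*

*Proof:* Let $z$ satisfy Lemmas 4.1 and 4.2, and put $\tau=N^{-B-50}$. We replace $x$ by the translate selected in Lemma 4.1. This choice does not involve the random exponents, and the bounds of Lemma 4.2 are invariant to translations.

From now on, $f_p$ denotes the computed reference coefficient, which is uniformly within $C_z\tau$ of the true one. For large $J$, Lemma 4.2 shows that $h=\sum_p|f_p|^2$ lies between two positive constants depending on $z$, and that each $f_p$ satisfies the hypothesis of Lemma 4.3. We write $S_{p,k}=S_k^{f_p}$. By (2.2), the data (4.3) multiplied by $N^{d/2}$ give $S_{p,k}(x_\lambda|f_p|)$ with an error of at most $C_zN^{44}\tau$.

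*Estimation of inner products.* Let $y$ and $w$ be known real signals, and let $v=x-y$. Define $w'$ by $\widehat{w'}=\widehat w/D$, with $D$ as in (4.1). The Plancherel formula gives
$$\langle v,w\rangle=\operatorname{Re}\sum_\lambda\langle v_\lambda,w'_\lambda\rangle=\operatorname{Re}\sum_{\lambda,p}\big\langle v_\lambda|f_p|,\ w'_\lambda|f_p|/h\big\rangle .$$
We estimate this inner product by
$$Y_k=\operatorname{Re}\sum_{\lambda,p}S_{p,k}\big(v_\lambda|f_p|\big)\ \overline{S_{p,k}\big(w'_\lambda|f_p|/h\big)} .$$
Since $S_{p,k}$ is linear and $y$ is known, the data give $Y_k$ with an error of at most $C_zJN^{45}\tau\|w\|$.

By (4.1) and the Cauchy–Schwarz inequality, there is a constant $K_z$ such that
$$\sum_{\lambda,p}\|v_\lambda f_p\|\,\|w'_\lambda f_p/h\|\le K_z\|v\|\|w\| .$$
Lemma 4.3, with the Minkowski and Cauchy–Schwarz inequalities, then gives
$$|\mathbb EY_k-\langle v,w\rangle|\le K_zN^{-d}\|v\|\|w\|,\qquad \mathbb EY_k^2\le3K_z^2\|v\|^2\|w\|^2 .$$

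Let $\varepsilon=1/100$. Divide the exponents into $2BJ$ batches, and each batch into $60J$ blocks of size at least $CK_z^2s$. This is possible if $C_z$ is large. Suppose that $y$ and $w$ are independent of a given batch.

By Chebyshev's inequality, for large $J$, the average of $Y_k$ over a block is within $\varepsilon s^{-1/2}\|v\|\|w\|$ of $\langle v,w\rangle$ with probability at least $3/4$. By Hoeffding's inequality, the median of the block averages has this accuracy with probability at least $1-N^{-10}$. Including the errors on the data, the computed median $E(y,w)$ then satisfies
$$|E(y,w)-\langle x-y,w\rangle|\le\frac{\varepsilon}{\sqrt s}\,\big(\|x-y\|+N^{-B}\big)\,\|w\| . \tag{4.5}$$

*Iteration.* Start from $y=0$ and repeat the following two steps $BJ$ times, with a new batch for each step.

1. For each translation $t$, estimate the coefficients of $x$ in the basis $T_t\mathcal B$ by $\langle y,w\rangle+E(y,w)$, for $w\in T_t\mathcal B$. Let $y_t$ be the signal obtained by keeping the $s$ estimates of largest modulus.
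2. Replace $y$ by the candidate $y_t$ which minimizes $\|y_t-y\|^2-2E(y,y_t-y)$.

The arguments of $E$ depend only on earlier batches. There are at most $2BJN^{2d}$ estimates. For large $J$, they all satisfy (4.5) with probability at least $1-1/N$. We assume that they do.

Consider one iteration, and write $R=\|x-y\|+N^{-B}$ and $R_t=\|x-y_t\|$. For one translation $t_*$, the best $s$-term error of $x$ in $T_{t_*}\mathcal B$ is the number $\sigma=\sigma_s(x)$ of the statement.

Let $\beta$ be the coefficients of $x$ in this basis. Let $I$ and $\tilde I$ index the $s$ largest true and estimated coefficients. Each estimate has an error of at most $\varepsilon R/\sqrt s$, and $I\setminus\tilde I$ and $\tilde I\setminus I$ have the same size. Hence
$$\|\beta_{I\setminus\tilde I}\|\le\|\beta_{\tilde I\setminus I}\|+2\varepsilon R .$$
The coefficients outside $\tilde I$ thus have a norm of at most $\sigma+2\varepsilon R$. Adding the estimation error on $\tilde I$ gives
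$$R_{t_*}\le\sigma+3\varepsilon R .$$

The criterion of the second step equals $R_t^2-\|x-y\|^2$, up to an error of at most $2\varepsilon R(R+R_t)$. The selected $t$ therefore satisfies
$$(R_t-\varepsilon R)^2\le(R_{t_*}+\varepsilon R)^2+4\varepsilon R^2 .$$
It follows that
$$R_t\le\sigma+(5\varepsilon+2\sqrt\varepsilon)R=\sigma+R/4 .$$
After $BJ$ iterations, the error is at most $\frac43\sigma+\frac13N^{-B}+4^{-BJ}$, which proves (4.4). $\Box$

For fixed $z$ and $B$, the theorem uses $P=O(s\log^3N)$ correlations. A continuous invariant which separates the orbits of an open subset of an $s$-dimensional space needs at least $s$ real coordinates, by invariance of domain.

The only condition on the normalized signal concerns its $2d$ lowest Fourier coefficients. It is a real restriction. For example, an even signal satisfies $f_p(-u)=\overline{f_p(u)}$, which violates (4.2).

## 5 Limits of Compressive Recovery

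We return to signals on $\mathbb R^d$ and examine the rate and the stability obtained in Section 3.

**Optimal rate.** Recovery up to translation could be easier than exact recovery. The next proposition shows that it does not allow a better exponent over $\mathcal K$. It adapts the antipodal argument of DeVore, Howard & Micchelli (1989).

**Proposition 5.1.** *Let $d\le2$. For any map $\Phi:\mathcal K\to\mathbb C^P$ which is continuous for the $\mathbf L^2$ norm, there exist $x,y\in\mathcal K$ with $\Phi(x)=\Phi(y)$ and $\operatorname{dist}(x,y)\ge cP^{-1/d}$.*

*Proof:* Divide $[0,1]^d$ into $M^d$ equal cells, where $M$ is the smallest integer with $M^d>2P$. Let $v$ be supported in the cube and constant on each cell, with $\|v\|=1$. Define
$$x_v=\tfrac16\big(1_{[0,1]^d}+v/(2M)\big).$$
Since $|v|\le M$, we have $1/12\le x_v\le1/4$ on the cube. Its total variation is at most $(2d+d\|v\|_1)/6\le1$, so $x_v\in\mathcal K$. By the Borsuk–Ulam theorem, $\Phi(x_v)=\Phi(x_{-v})$ for some $v$.

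If $|t|_\infty\le1/(4M)$ then $x_v-T_tx_{-v}=v/(6M)$ on at least half of each cell. Otherwise $x_v-T_tx_{-v}\ge1/12$ on a set of volume at least $1/(4M)$. In both cases its norm is at least $c/M$. $\Box$

Means and correlations are continuous on $\mathcal K$ by (2.2). The second statement of Corollary 3.3 is thus optimal up to logarithms, among all continuous descriptors.

**Dependence on the signal.** The precision required in Theorem 3.2 increases with the number of vanishing moments. In one dimension, some dependence of this kind cannot be avoided.

**Proposition 5.2.** *Let $d=1$ and $n\ge1$. For each $0<\delta\le1$ there exist $x,y$ supported in $[-1,3]$, of total variation at most $C_n$, such that $\operatorname{dist}(x,y)\ge c_n\sqrt\delta$ and*
$$|\mathcal Mx(\lambda)-\mathcal My(\lambda)|+|\mathcal Cx(\lambda,k,\lambda',k')-\mathcal Cy(\lambda,k,\lambda',k')|\le C_n(1+|k|+|k'|)\,\delta^n$$
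*for all wavelets and all exponents.*

*Proof:* Let $g\neq0$ be smooth and supported in $[-1/16,1/16]$, and let $w(u)=g^{(n)}(u/\delta)$. Put $x=w+T_1w$ and $y=w+T_2w$. No translate of $x$ meets both bumps of $y$, so $\operatorname{dist}(x,y)\ge\|w\|=c_n\sqrt\delta$.

The wavelets are dilations of a Schwartz function, so $|\psi_\lambda^{(n)}(u)|\le C_n|u|^{-n-1}$ at all scales. Integrating by parts $n$ times gives
$$|w_\lambda(u)|\le C_n\delta^n|u|^{-n-1}\quad\text{for }|u|\ge1/2 .$$
We also have $\|w_\lambda\|\le C_n$. Split each integral at the midpoint of the two bumps. On each half-line, the wavelet coefficients of the distant bump have $\mathbf L^1$ and $\mathbf L^2$ norms $O(\delta^n)$. By (2.2), the means and correlations of both $x$ and $y$ equal twice those of $w$, up to the stated error. $\Box$

Suppose that exponents are at most $P^A$ and that coefficients are only known within $P^{-A}$. Take $\delta=P^{-3A/n}$, with $n$ arbitrarily large. The proposition shows that no polynomial rate can then hold uniformly over signed functions of bounded variation on an interval. A signal made of two bumps is very simple, but their relative position is almost invisible unless some wavelet responds to both. Sparsity sets the number of correlations in Theorems 3.2 and 4.4, whereas the coarse scales set the precision with which they must be known.

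**Open questions.** Both theorems need large exponents and accurate coefficients, and we have not optimized the powers of $N$ or of $\log N$. It remains open whether the same rates hold with the small exponents used in the experiments of Mallat et al., and whether gradient descent attains them.

## References

Adcock, B., Brugiapaglia, S. & King-Roskamp, M. (2022) Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing. *Found. Comput. Math.*, **22**. arXiv:1905.10028.

Allys, E. et al. (2020) New interpretable statistics for large scale structure analysis and generation. *Phys. Rev. D*, **102**. arXiv:2006.06298.

Alon, N., Matias, Y. & Szegedy, M. (1999) The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, **58**. Source of the median of means estimate from fourth moments used in Section 4.3.

Amir, T., Gortler, S. J., Avni, I., Ravina, R. & Dym, N. (2023) Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*. arXiv:2306.06529.

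Brudnyi, Yu. A. & Ganzburg, M. I. (1973) On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, **7**.

Brugiapaglia, S., Dirksen, S., Jung, H. C. & Rauhut, H. (2021) Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, **53**. arXiv:2005.06994.

Candès, E. J. (2008) The restricted isometry property and its implications for compressed sensing. *C. R. Math. Acad. Sci. Paris*, **346**.

Carbery, A. & Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, **8**.

DeVore, R. A. (1998) Nonlinear approximation. *Acta Numerica*, **7**.

DeVore, R. A., Howard, R. & Micchelli, C. (1989) Optimal nonlinear approximation. *Manuscripta Math.*, **63**.

Dym, N. & Gortler, S. J. (2022) Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

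Fuchs, T., Krahmer, F. & Kueng, R. (2023) Greedy-type sparse recovery from heavy-tailed measurements. *SampTA*. Section 4.3 adapts the iterated thresholding of medians of means, developed there for linear measurements.

Krahmer, F. & Ward, R. (2014) Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.*, **23**. arXiv:1210.2380.

Mallat, S., Zhang, S. & Rochette, G. (2020) Phase harmonic correlations and convolutional neural networks. *Inf. Inference*, **9**. arXiv:1810.12136.

Meyer, Y. (1992) *Wavelets and Operators*. Cambridge University Press.

Morel, R., Rochette, G., Leonarduzzi, R., Bouchaud, J.-P. & Mallat, S. (2022) Scale dependencies and self-similar models with wavelet scattering spectra. arXiv:2204.10177.

Portilla, J. & Simoncelli, E. P. (2000) A parametric texture model based on joint statistics of complex wavelet coefficients. *Int. J. Comput. Vis.*, **40**.

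Rudin, W. (1960) Trigonometric series with gaps. *J. Math. Mech.*, **9**.

Siegel, J. W. (2025) Nearly optimal bounds on the Fourier sampling numbers of Besov spaces. arXiv:2508.13991.

Zhang, S. & Mallat, S. (2021) Maximum entropy models from phase harmonic covariances. *Appl. Comput. Harmon. Anal.*, **53**.
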